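# Descent to Pareto optima along short paths in quasiconvex multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of a continuously differentiable quasiconvex multiobjective function on a closed convex subset of $\mathbb R^n$. We give a randomized first-order method whose iterates never increase any objective. Suppose that the initial point $x^0$ is not weakly efficient, and let $T$ be the set of feasible points that dominate all the iterates. Almost surely, if $T\neq\emptyset$, the iterates converge to a Pareto optimum, and their total length is $O(\sqrt{n\log n})\max\{r,\operatorname{dist}(x^0,T)\}$, where $r>0$ is a free parameter. For pseudoconvex or analytic quasiconvex objectives, a simpler method satisfies this bound for the path through all its evaluation points. The projected gradient method may end at an inefficient point and may travel a distance exponential in $n$. No convergent first-order method can guarantee a factor of order smaller than $\sqrt n$.

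**Keywords:** Descent methods; Multiobjective optimization; Pareto optimality; Path length; Quasiconvex functions.

**Mathematical Subject Classification (2020):** 90C29, 90C26, 90C60.

## 1 Introduction

A descent method for a multicriteria problem improves a decision step by step without making any criterion worse. This is the natural requirement when each criterion belongs to a party that can veto a change. One would like such a process to end at a Pareto optimum and, if changes are costly, to get there without long detours.

The basic methods of this kind are the steepest descent method [1] and the projected gradient method [2]. Bello Cruz, Lucambio Pérez and Melo [3] proved that, for quasiconvex objectives, the projected gradient sequence $\{x^k\}$ converges whenever
$$T=\{x\in C: f(x)\preceq f(x^k)\ \text{for all } k\}$$
is nonempty. The limit is stationary, and it is weakly efficient if the objectives are pseudoconvex. Inexact and Riemannian versions can be found in [4, 5].

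Weak efficiency can be far from Pareto optimality. Take $f(x)=(x_1,x_2)$ on $C=[0,1]^2$. Every projected gradient direction is a multiple of $(1,1)$, so the method misses the only Pareto optimum from every initial point off the diagonal. Minimizing a weighted sum does not repair this in general, because sums of quasiconvex functions need not be quasiconvex. Proximal methods [6, 7] require a subproblem involving $f$ itself to be solved at each step. The gradient method of [8] approaches the Pareto front, but for smooth convex objectives and under additional boundedness assumptions.

The distance travelled has been studied mainly for one objective. Gradient curves of quasiconvex functions in the unit ball have length at most $2^{O(n\log n)}$, see [9, 10]. The same order was obtained in [11] for gradient descent with small steps on smooth convex functions, together with a lower bound of order $\sqrt n$.

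In this paper we obtain Pareto optimality and a short path together. Under the hypotheses of [3], and from any initial point that is not weakly efficient, a randomized descent method converges almost surely to a Pareto optimum, with a length factor $O(\sqrt{n\log n})$ that does not depend on the number of objectives (Theorem 3). For pseudoconvex or analytic quasiconvex objectives one evaluation per iteration suffices, and there is an explicit rate towards weak efficiency (Theorem 2). Conversely, every convergent first-order method yields a rule for chasing nested convex sets in dimension $n-1$, and so needs a factor of order at least $\sqrt n$ (Theorem 4). We assume exact evaluations and exact arithmetic, and we do not count the cost of the auxiliary geometric computations.

The main difficulty is that the set of points dominating the current iterate may lose dimension. A descent method must then know its affine hull exactly in order to move at all. We prove that the gradients determine this hull at almost every point where each objective has a nonzero gradient or is locally constant (Theorem 1).

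Several ingredients are borrowed. Chasing convex sets was introduced in [12], and its relations with cutting planes and gradient curves appear in [13]. The factor $\sqrt{n\log n}$ and the use of the Steiner point are due to Bubeck, Klartag, Lee, Li and Sellke [14]. We also use ideas from random cutting planes [15], facial reduction [16] and pure adaptive search [17].

Section 2 collects definitions and known facts. Section 3 states the algorithms, Section 4 analyzes their convergence, and Section 5 contains the lower bounds.

## 2 Basic definitions and auxiliary results

Throughout, $C\subseteq\mathbb R^n$ is nonempty, closed and convex, and $f:\mathbb R^n\to\mathbb R^m$ is continuously differentiable with quasiconvex components. The symbols $\preceq$ and $\prec$ denote componentwise inequalities. A point $x\in C$ is a *Pareto optimum*, or *efficient*, if no $z\in C$ satisfies $f(z)\preceq f(x)$ and $f(z)\ne f(x)$. It is *weakly efficient* if no $z\in C$ satisfies $f(z)\prec f(x)$, and *stationary* if no $z\in C$ satisfies $J_f(x)(z-x)\prec0$.

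We write $B(x,\rho)$ for a closed ball, $\operatorname{aff}$ for the affine hull, $\operatorname{ri}$ for the relative interior, and $\operatorname{len}(z^0,z^1,\dots)=\sum_k\|z^{k+1}-z^k\|$. On an affine subspace $V$, null sets refer to the Lebesgue measure of $V$, and $\nabla_Vf_i$ is the gradient of the restriction of $f_i$ to $V$. We often use that the boundary of a convex set is null. Set
$$S(x)=\{z\in C:f(z)\preceq f(x)\},\qquad H_i(y)=\{z:\langle\nabla f_i(y),z-y\rangle\le0\},\qquad H(y)=\bigcap_{i=1}^mH_i(y).$$
By quasiconvexity, $f_i(z)\le f_i(y)$ implies $z\in H_i(y)$, see [18].

**Lemma 1.** *Let $y,z\in V$. If $f_i\le f_i(y)$ on $V\cap B(z,\delta)$, then*
$$\langle\nabla_Vf_i(y),z-y\rangle\le-\delta\|\nabla_Vf_i(y)\|.$$
*In particular, the left side is negative if $f_i(z)<f_i(y)$ and $\nabla_Vf_i(y)\neq0$.*

*Proof.* If the gradient is nonzero, the point $z+\delta\nabla_Vf_i(y)/\|\nabla_Vf_i(y)\|$ belongs to $H_i(y)$. □

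A point $y\in V$ is *$V$-regular* if, for each $i$, either $\nabla_Vf_i(y)\ne0$ or $f_i$ is constant on a neighborhood of $y$ in $V$. Our first algorithm uses the following condition.

**(A)** For every affine subspace $V$ and every $i$, the points $y\in V$ that satisfy $\nabla_Vf_i(y)=0$ and do not minimize $f_i$ on $V$ form a null set.

Recall that $f_i$ is pseudoconvex if $\langle\nabla f_i(y),z-y\rangle\ge0$ implies $f_i(z)\ge f_i(y)$. For such a component the set in (A) is empty. For a real analytic component it is null, since a nonconstant analytic function has a null critical set. Under (A), almost every point of $V$ is $V$-regular, because the sets of minimizers are convex.

We call $x^0\in C$ *admissible* if
$$\operatorname{aff}S(x^0)=\operatorname{aff}\,(C\cap H(x^0)).$$
Every point that is not weakly efficient is admissible. Indeed, $S(x^0)$ then contains a nonempty relatively open subset of $C$, so both hulls equal $\operatorname{aff}C$.

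A *chasing rule in $\mathbb R^n$ with constant $\chi$* receives nonempty compact convex sets $B(0,1)\supseteq K_0\supseteq K_1\supseteq\cdots$ one at a time. It returns points $a^k\in K_k$, depending only on $K_0,\dots,K_k$, such that $\operatorname{len}(0,a^0,a^1,\dots)\le\chi$. After translation and scaling, it can be used in any ball. All rules and methods are understood to be measurable.

The *Steiner point* of a nonempty compact convex set $K$ is
$$\operatorname{st}(K)=n\int h_K(\theta)\,\theta\,d\theta,$$
where $h_K$ is the support function and $d\theta$ is the uniform probability on the unit sphere. It belongs to $\operatorname{ri}K$, commutes with translations, and is continuous for the Hausdorff distance, see [19, Section 1.7]. The next result is known.

**Lemma 2.**

*i) The Steiner point is a chasing rule with constant $n$.*

*ii) There is a chasing rule with constant $O(\sqrt{n\log(n+1)})$.*

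*iii) Every chasing rule has constant at least $\sqrt n$.*

*Proof.* For (i), put $K_{-1}=B(0,1)$ and sum the inequalities
$$\|\operatorname{st}(K_{k-1})-\operatorname{st}(K_k)\|\le n\int(h_{K_{k-1}}-h_{K_k})\,d\theta,$$
as in [14]. Item (ii) is the Euclidean case of the main result of [14]. There the movement is bounded by this factor times the distance from the origin to the last set. For (iii), see [12]: start with the cube $[-n^{-1/2},n^{-1/2}]^n$ and fix its coordinates one at a time, each at the endpoint farther from the current answer. □

We fix a chasing rule with constant $\chi$, for instance the one in Lemma 2(ii).

## 3 The algorithms

Fix $x^0\in C$ and $r>0$. Both algorithms build nonempty closed convex sets $P_0\supseteq P_1\supseteq\cdots$ and use a *center* $s^k$ of $P_k$, which we define first.

Let $j\ge0$ be the least integer with $\operatorname{dist}(x^0,P_k)\le2^jr$, and put
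$$R_k=2^{j+1}r,\qquad Q_k=P_k\cap B(x^0,R_k),\qquad Q_k^l=\{z:B(z,2^{-l}R_k)\subseteq Q_k\}\quad(l\ge1).$$
A *phase* is a maximal interval of indices on which $R_k$ is constant. In each phase, restart the chasing rule in $B(x^0,R_k)$. Let $a^k$ be its answers to the sets $Q_k$. Let $a_l^k$ be the answers of another copy to the sets $Q_k^l$, as long as these are nonempty. Define
$$b^k=\Big(1-\frac1n\Big)a^k+\frac1n\operatorname{st}(Q_k),\qquad z_l^k=\begin{cases}a_l^k&\text{if } l\le k\text{ and }Q_k^l\ne\emptyset,\\ b^k&\text{otherwise,}\end{cases}$$
$$s^k=\frac12\,b^k+\frac12\sum_{l\ge1}\frac{z_l^k}{l(l+1)}.\tag{1}$$
The point $a^k$ keeps the path short, and the Steiner point puts its limit in a relative interior. The points $a_l^k$ are needed only for the rate.

**Lemma 3.** *We have $s^k\in\operatorname{ri}P_k$ for all $k$. Moreover:*

*i) If $P_\infty=\bigcap_kP_k$ is nonempty, then $\{s^k\}$ converges to a point of $\operatorname{ri}P_\infty$, and*
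$$\operatorname{len}(x^0,s^0,s^1,\dots)\le56\chi\max\{r,\operatorname{dist}(x^0,P_\infty)\}.$$

*ii) Suppose that $P_k\cap B(x^0,r)$ contains a ball of radius $\rho>0$, and let $l=\lceil\log_2(2r/\rho)\rceil$. Then $\operatorname{len}(s^0,\dots,s^k)\le14\chi r$, and*
$$B\Big(s^j,\frac{\rho}{4l(l+1)}\Big)\subseteq P_j\qquad\text{for } l\le j\le k.$$

*Proof.* The center $s^k$ is a convex combination of $\operatorname{st}(Q_k)$, with weight $1/(2n)$, and another point of $Q_k$. Hence $s^k\in\operatorname{ri}Q_k$. Since $P_k$ meets the interior of $B(x^0,R_k)$, we have $\operatorname{ri}Q_k\subseteq\operatorname{ri}P_k$.

Consider a phase of radius $R$. In it, $\{b^k\}$ has length at most $(\chi+1)R$. Each $\{z_l^k\}$ switches between its two definitions at most twice, so it has length at most $(2\chi+5)R$. The move to the first center of the phase has length at most $2R$. As $\chi\ge1$, the phase contributes at most $(3\chi/2+5)R\le7\chi R$.

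(i) The radii do not exceed $4\max\{r,\operatorname{dist}(x^0,P_\infty)\}$ and at least double from one phase to the next. This gives the length bound, and hence convergence. In the last phase, of radius $R$, the sets $Q_k$ decrease to $Q_\infty=P_\infty\cap B(x^0,R)$. By compactness they converge in the Hausdorff distance, and $\operatorname{dist}(x^0,P_\infty)\le R/2$. Thus $\lim s^k$ is a convex combination of $\operatorname{st}(Q_\infty)$, with weight $1/(2n)$, and a point of $Q_\infty$. It lies in $\operatorname{ri}Q_\infty\subseteq\operatorname{ri}P_\infty$.

(ii) The indices $0,\dots,k$ lie in one phase, of radius $R=2r$, which gives the length bound. Also $\rho/2<2^{-l}R\le\rho$. For $l\le j\le k$ it follows that $Q_j^l\neq\emptyset$ and $B(z_l^j,\rho/2)\subseteq P_j$. The inclusion now follows from (1) and convexity. □

**Algorithm 1.**

*Initialization:* Take an admissible $x^0$ and set $P_0=C\cap H(x^0)$.

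*Iterative step:* Draw $y^k$ uniformly from $P_k\cap B(s^k,2^{-k}r)$, with respect to the Lebesgue measure of $V_k=\operatorname{aff}P_k$. If $f(y^k)\preceq f(x^k)$, *accept* it:
$$x^{k+1}=y^k,\qquad P_{k+1}=P_k\cap H(y^k).\tag{2}$$
Otherwise *reject* it:
$$x^{k+1}=x^k,\qquad P_{k+1}=P_k\cap\bigcap_{i:\,f_i(y^k)>f_i(x^k)}H_i(y^k).\tag{3}$$

Each iteration evaluates $f$ and $J_f$ at one feasible point. The algorithm is unchanged if $f_i$ is replaced by $\phi_i\circ f_i$ with $\phi_i'>0$.

A general quasiconvex function may be constant on an open set without being minimal there. The second algorithm deals with this by also sampling far from the center. Let $\mu_V$ be the probability on $V$ with density proportional to $e^{-\|z\|^2/2}$. Centers are computed by (1) along the sequence of all successive values of the set $P$.

**Algorithm 2.**

*Initialization:* Take an admissible $x^0$ and set $P=C\cap H(x^0)$.

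*Iterative step:* Given $x^k$ and $P$, let $V=\operatorname{aff}P$.

1. Draw points from $\mu_V$ until one of them, $u^k$, belongs to $S(x^k)$. Set $\ell^k=(f(x^k)+f(u^k))/2$.
2. Let $s$ be the center of $P$. Draw $y,y'$ independently and uniformly from $P\cap B(s,2^{-k}r)$. Test whether
$$f(y)\preceq\ell^k\quad\text{and, for each } i,\quad\nabla_Vf_i(y)\ne0\ \text{ or }\ f_i(y)=f_i(y').\tag{4}$$
If so, set $x^{k+1}=y$, replace $P$ by $P\cap H(y)$, and end the iteration.
3. Otherwise draw $w$ from $\mu_V$, intersect $P$ with all the sets $H_i(w)$ for which $f_i(w)>\ell_i^k$, and return to Step 2.

In both algorithms the iterates are feasible and $f(x^{k+1})\preceq f(x^k)$.

## 4 Convergence analysis

We begin with the result on which both algorithms rest. It does not require (A).

**Theorem 1.** *Let $V$ be an affine subspace. For almost every $V$-regular point $y$, and every convex set $P$ with $\operatorname{aff}P=V$ and $y\in\operatorname{ri}P$,*
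$$\operatorname{aff}\{z\in P:f(z)\preceq f(y)\}=\operatorname{aff}\,(P\cap H(y)).\tag{5}$$

*Proof.* A convex set has the same affine hull as its intersection with a neighborhood of any of its points. Hence it suffices to take $P=V$. The case $\dim V=0$ is trivial. Identify $V$ with $\mathbb R^d$, $d\ge1$, and write $g$ for the restriction of $f$ and $g_J=(g_j)_{j\in J}$.

Call a set $J$ of $q+1\ge2$ indices a *circuit at $y$* if any $q$ of the vectors $\nabla g_j(y)$, $j\in J$, are linearly independent, and some combination of all of them with positive coefficients vanishes. Let $Z_J$ be the Borel set of points at which $J$ is a circuit. For $y\in Z_J$, let $N_J(y)$ be the orthogonal complement of these vectors. It has dimension $d-q$ and depends continuously on $y\in Z_J$. We have
$$y\in Z_J,\quad g_J(z)\preceq g_J(y)\quad\Longrightarrow\quad z\in y+N_J(y),\quad g_J(z)=g_J(y).\tag{6}$$
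Indeed, the numbers $\langle\nabla g_j(y),z-y\rangle$, $j\in J$, are nonpositive and have a vanishing positive combination. They are therefore zero, and Lemma 1 excludes $g_j(z)<g_j(y)$.

Let $E_J$ consist of the points $y\in Z_J$ such that $g_J$ is not constant on any neighborhood of $y$ in $y+N_J(y)$. We claim that $E_J$ is null. It is a Borel set, because for each $\delta>0$ constancy on $(y+N_J(y))\cap B(y,\delta)$ is a relatively closed condition on $y\in Z_J$. If $q=d$, then $E_J$ is empty, so assume $q<d$.

Fix $j_0\in J$ and let $G=g_{J\setminus\{j_0\}}:\mathbb R^d\to\mathbb R^q$. Take $c\in\mathbb R^q$ such that $Z_J\cap G^{-1}(c)$ is nonempty. The values of $g_J$ at two points of this set differ in at most one coordinate, so they are comparable. By (6) they are equal. Thus the convex set
$$F_c=\{z:g_J(z)\preceq g_J(y)\}$$
is the same for all $y\in Z_J\cap G^{-1}(c)$, and it contains all these points. Again by (6), $g_J$ is constant on $F_c$, and $F_c\subseteq y+N_J(y)$ for each such $y$.

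If $\dim F_c<d-q$, then $F_c$ has zero Hausdorff measure $\mathcal H^{d-q}$. If $\dim F_c=d-q$, then $E_J\cap G^{-1}(c)$ lies in the relative boundary of $F_c$. In both cases $\mathcal H^{d-q}(E_J\cap G^{-1}(c))=0$. The coarea formula [20] gives
$$\int_{E_J}\sqrt{\det\big(J_G(y)J_G(y)^{\top}\big)}\,dy=\int_{\mathbb R^q}\mathcal H^{d-q}\big(E_J\cap G^{-1}(c)\big)\,dc=0.$$
The integrand on the left is positive on $Z_J$, which proves the claim.

Now let $y$ be a $V$-regular point outside all the sets $E_J$. Let $A=\{i:\nabla g_i(y)\ne0\}$, let $I\subseteq A$ be the union of the circuits at $y$, and let $N$ be the orthogonal complement of $\{\nabla g_i(y):i\in I\}$. The positive combinations show that $V\cap H(y)\subseteq y+N$.

By Tucker's theorem of the alternative [18], there are $v\in\mathbb R^d$ and $\lambda_i\ge0$, $i\in A$, such that
$$\sum_{i\in A}\lambda_i\nabla g_i(y)=0,\qquad\langle\nabla g_i(y),v\rangle\le0,\qquad\lambda_i-\langle\nabla g_i(y),v\rangle>0\quad(i\in A).$$
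The nonnegative solutions of the first equation form a pointed cone whose extreme rays are supported on circuits. Hence $\lambda_i=0$, and so $\langle\nabla g_i(y),v\rangle<0$, for $i\in A\setminus I$. Also $v\in N$, since $y+v\in H(y)$.

The functions $g_i$ with $i\in I$ or $i\notin A$ are constant near $y$ in $y+N$. For small $t>0$, the others are smaller at $y+tv$ than at $y$. Thus $\{z:g(z)\preceq g(y)\}$ contains a neighborhood of $y+tv$ in $y+N$. Since this set is contained in $V\cap H(y)\subseteq y+N$, both affine hulls equal $y+N$. □

Theorem 1 is related to the constant rank condition [21], which holds on an open dense set, but not necessarily almost everywhere. It also differs from results for generic right-hand sides [22], since the vectors $f(y)$ may range over a null subset of $\mathbb R^m$. For example, if $f_2=-f_1$ is linear, the system $f(z)\prec f(y)$ has no solution for any $y$.

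For both algorithms, monotonicity implies that every accumulation point of $\{x^k\}$ belongs to $T$. Hence $\|x^k\|\to\infty$ if $T=\emptyset$, and $T\neq\emptyset$ if $S(x^0)$ is bounded. When $T\neq\emptyset$ we write
$$D=\max\{r,\operatorname{dist}(x^0,T)\}.$$

**Proposition 1.** *Assume (A). Then almost every point of $C$, relative to $\operatorname{aff}C$, is admissible. Almost surely, Algorithm 1 satisfies, for all $k$:*

*i) $S(x^k)\subseteq P_k$ and $\operatorname{aff}S(x^k)=V_k$;*

*ii) $\nabla_{V_k}f_i(y^k)\ne0$ whenever $y^k$ does not minimize $f_i$ on $V_k$.*

*Proof.* The first assertion is Theorem 1 with $P=C$. Given the past, $y^k$ has a density on $V_k$. So, almost surely, (ii) holds, $y^k\in\operatorname{ri}P_k$, and (5) holds with $y=y^k$ and $P=P_k$.

Item (i) holds for $k=0$ by admissibility. Assume it for $k$. After a rejection, quasiconvexity gives $S(x^k)\subseteq P_{k+1}\subseteq P_k$, so (i) persists. After an acceptance,
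$$S(y^k)=\{z\in P_k:f(z)\preceq f(y^k)\}\subseteq P_{k+1},$$
and the affine hulls agree by (5). □

**Theorem 2.** *Assume (A). Almost surely, Algorithm 1 has the following properties.*

*i) If $T\ne\emptyset$, then $\{x^k\}$ converges to a Pareto optimum, and*
$$\operatorname{len}(x^0,x^1,\dots)\le\operatorname{len}(x^0,y^0,y^1,\dots)\le60\chi D.$$

*ii) If $\{z\in C\cap B(x^0,r):f(z)\prec f(x^k)\}$ contains a ball of radius $\rho>0$, then*
$$k\le65\chi\,l(l+1)\,\frac r\rho,\qquad l=\lceil\log_2(2r/\rho)\rceil.$$

*Proof.* We work on the event of Proposition 1.

(i) We have $T\subseteq P_\infty$ and $\|y^k-s^k\|\le2^{-k}r$. By Lemma 3(i), $\{y^k\}$ converges to some $\bar x\in\operatorname{ri}P_\infty$, and
$$\operatorname{len}(x^0,y^0,y^1,\dots)\le56\chi D+4r\le60\chi D.$$
Up to repetitions, $\{x^k\}$ is a subsequence of $x^0,y^0,y^1,\dots$. This proves the length bounds.

Suppose that only finitely many points are accepted. Then $x^k=x$ and $V_k=V$ are constant for large $k$. Since $S(x)\subseteq P_\infty\subseteq V$, Proposition 1(i) gives $\operatorname{aff}P_\infty=V$. Hence, for large $k$, the point $y^k$ is interior to $P_\infty$, and so to $P_{k+1}$, relative to $V$. But $y^k$ is rejected, so $f_i(y^k)>f_i(x)$ for some $i$. By Proposition 1(ii) and (3), $P_{k+1}$ lies in a half-space of $V$ having $y^k$ on its boundary, a contradiction.

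Thus infinitely many points are accepted, $x^k\to\bar x$, and $T=S(\bar x)$.

Suppose that $\bar x$ is not efficient. Choose $z\in T$ and $i$ with $f_i(z)<f_i(\bar x)$, and $\delta>0$ such that $f_i<f_i(\bar x)$ on $B(z,\delta)$. Since $z\in P_\infty$ and $\bar x\in\operatorname{ri}P_\infty$, there is $t>0$ with $z'=\bar x+t(\bar x-z)\in P_\infty$.

If $y^k$ is accepted, then $f_i(y^k)\ge f_i(\bar x)>f_i(z)$, so $\nabla_{V_k}f_i(y^k)\ne0$. Let $\nu^k$ be the unit vector in its direction. Lemma 1 and (2) give
$$\langle\nu^k,z-y^k\rangle\le-\delta,\qquad\langle\nu^k,z'-y^k\rangle\le0.$$
As $\bar x=(z'+tz)/(1+t)$, we obtain $\|\bar x-y^k\|\ge t\delta/(1+t)$ for infinitely many $k$. This contradicts $y^k\to\bar x$.

(ii) The ball lies in $P_k$, so $V_j=\mathbb R^n$ for $j\le k$. At each step $j<k$, the algorithm cuts with some $H_i(y^j)$ for which $f_i(y^j)\ge f_i(x^k)$. By Proposition 1(ii), $\nabla f_i(y^j)\ne0$, so $y^j$ is not interior to $P_{j+1}$. Lemma 3(ii) yields
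$$(k-l+1)\frac{\rho}{4l(l+1)}\le\sum_{j=0}^{k-1}\|s^{j+1}-y^j\|\le14\chi r+2r\le16\chi r.$$
The result follows because $\rho\le r$ and $\chi\ge1$. □

**Corollary 1.** *Assume that each $f_i$ is pseudoconvex, or quasiconvex and real analytic. Then the conclusions of Theorem 2 hold for every $x^0$ that is not weakly efficient, and for almost every $x^0\in C$.*

*Suppose also that $C=\mathbb R^n$, that each $f_i$ is $G$-Lipschitz on $B(x^0,r)$, and that $0<\varepsilon\le Gr$. Then almost surely, after $O\big(\chi\,(Gr/\varepsilon)\log^2(4Gr/\varepsilon)\big)$ iterations, no point of $B(x^0,r/2)$ improves on $x^k$ by $\varepsilon$ in every objective.*

*Proof.* Condition (A) holds, so the first part follows from Proposition 1 and Theorem 2. For the second, the ball of radius $\varepsilon/(2G)$ around an improving point satisfies the hypothesis of Theorem 2(ii). □

We now remove condition (A). This is the main convergence result in the quasiconvex case.

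**Theorem 3.** *Let $f$ be continuously differentiable and quasiconvex, and let $x^0$ be admissible, for instance not weakly efficient. Almost surely, every iteration of Algorithm 2 ends after finitely many evaluations and, if $T\ne\emptyset$, the sequence $\{x^k\}$ converges to a Pareto optimum with*
$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le60\chi D.$$

*Proof.* We first show by induction that, almost surely, iteration $k$ begins with
$$S(x^k)\subseteq P,\qquad\operatorname{aff}S(x^k)=\operatorname{aff}P=V,\tag{7}$$
and that it ends. For $k=0$, (7) follows from admissibility.

Assume (7). Then $\mu_V(S(x^k))>0$, so Step 1 almost surely ends with $u^k\in\operatorname{ri}S(x^k)$. Put $L=\{z\in C:f(z)\preceq\ell^k\}$. For each $i$, either $f_i(u^k)<\ell_i^k$ or $\ell_i^k=f_i(x^k)$. Hence $L$ contains a neighborhood of $u^k$ in $V$. The cuts in Step 3 preserve $L\subseteq P$, so $\operatorname{aff}P$ remains equal to $V$ until (4) is satisfied.

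Consider the event that (4) is never satisfied. On it, the points $w$ are almost surely dense in $V$. We claim that the sets $P$ then decrease to $L$. Let $p\in(C\cap V)\setminus L$, say $f_i(p)>\ell_i^k$. Apply the mean value theorem on the segment from $u^k$ to $p$, after the last point where $f_i\le\ell_i^k$. It gives $q\in V$ with
$$f_i(q)>\ell_i^k,\qquad\langle\nabla f_i(q),p-q\rangle>0.$$
These inequalities hold near $q$, so some $w$ removes $p$ from $P$. This proves the claim.

By Lemma 3(i), the centers converge to some $\bar s\in\operatorname{ri}L$. Shrinking a ball once for each $i$, we find a relatively open ball $U$ of $V$, contained in $L\cap B(\bar s,2^{-k-1}r)$, on which each $\nabla_Vf_i$ vanishes either nowhere or everywhere. Test (4) succeeds if $y,y'\in U$. So its conditional probability of success is eventually bounded away from zero. On the other hand, the test succeeds at most once in an iteration, so the sum of these conditional probabilities has expectation at most one. The event under consideration therefore has probability zero.

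Next we check that the accepted point is almost surely $V$-regular. Only countably many level sets $\{z\in V:f_i(z)=c\}$ have positive measure. Each is the difference of two convex sets, so it has null boundary. Since $y$ and $y'$ are conditionally independent and have densities, the equality $f_i(y)=f_i(y')$ almost surely forces $y$ to be interior to one of these level sets. Thus (4) almost surely implies that $y$ is $V$-regular. Also $y\in\operatorname{ri}P$ almost surely, and $S(y)\subseteq L\subseteq P$. Theorem 1 gives (7) for $k+1$.

Now let $T\ne\emptyset$. All the sets $P$ contain $T$, and $x^{k+1}$ lies within $2^{-k}r$ of the center used when it was accepted. Lemma 3(i) gives the length bound. Hence $x^k$ converges to some $\bar x$, and $T=S(\bar x)$.

Suppose that $\bar x$ is not efficient. There are $z\in T$, an index $i$, a rational $\delta>0$ and $\rho>0$ such that $f_i\le f_i(\bar x)-\delta$ on $B(z,\rho)$. The set $S(x^k)$ is convex and contains $z$. Polar coordinates in $V$ centered at $z$ give
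$$\frac{\mu_V(S(x^k)\cap B(z,\rho))}{\mu_V(S(x^k))}\ \ge\ \min_{1\le d\le n,\ \|\theta\|=1}\ \frac{\int_0^\rho t^{d-1}e^{-\|z+t\theta\|^2/2}\,dt}{\int_0^\infty t^{d-1}e^{-\|z+t\theta\|^2/2}\,dt}>0,$$
and the right side does not depend on $k$. So the conditional probabilities, given the past, of the events
$$\{f_i(u^k)\le f_i(x^k)-\delta\}$$
have an infinite sum.

By Lévy's extension of the Borel–Cantelli lemma [23], applied to the countably many pairs $(i,\delta)$, such divergence almost surely implies that infinitely many of these events occur. Each occurrence gives $f_i(x^{k+1})\le f_i(x^k)-\delta/2$. This contradicts $f_i(x^k)\to f_i(\bar x)$. □

Randomization and rejected points serve only to obtain efficiency. The length bound alone requires just a change of direction in the method of [3]. Recall that, for $\sigma\in(0,1)$ and a direction $v^k$, the Armijo rule takes the largest $\gamma_k\in\{1,\frac12,\frac14,\dots\}$ with
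$$f(x^k+\gamma_kv^k)\preceq f(x^k)+\sigma\gamma_kJ_f(x^k)v^k,\tag{8}$$
and sets $x^{k+1}=x^k+\gamma_kv^k$.

**Proposition 2.** *Take any $x^0\in C$. As long as $x^k$ is not stationary, let $P_k=C\cap H(x^0)\cap\dots\cap H(x^k)$ and apply (8) with $v^k=s^k-x^k$. If $T\ne\emptyset$, the sequence stops at, or converges to, a stationary point, and its length is at most $56\chi D$.*

*Proof.* If $x\in C$ is not stationary, then $\operatorname{aff}S(x)=\operatorname{aff}C$, and no $\nabla f_i(x)$ is orthogonal to $\operatorname{aff}C$. So, for convex $P$,
$$S(x)\subseteq P\subseteq C\cap H(x),\quad s\in\operatorname{ri}P\quad\Longrightarrow\quad J_f(x)(s-x)\prec0.\tag{9}$$
Thus (8) is well defined. Since $x^{k+1}$ lies on the segment $[x^k,s^k]$,
$$\|x^{k+1}-x^k\|\le\|s^k-x^k\|-\|s^{k+1}-x^{k+1}\|+\|s^{k+1}-s^k\|.$$
Summing and using Lemma 3(i) gives the length bound.

If the sequence is infinite, let $\bar x=\lim x^k$ and $\bar s=\lim s^k$. Then $S(\bar x)\subseteq P_\infty\subseteq C\cap H(\bar x)$. If $\bar x$ were not stationary, (9) would give $J_f(\bar x)(\bar s-\bar x)\prec0$. By continuity of $J_f$, the $\gamma_k$ would be bounded away from zero, and (8) would force $f_i(x^k)\to-\infty$, which is impossible. □

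## 5 Lower bounds on the length

Both results of this section already hold for one convex objective. In that case the projected gradient method, with parameter $\beta>0$, uses (8) with $v^k=\Pi_C(x^k-\beta\nabla f(x^k))-x^k$, where $\Pi_C$ is the projection onto $C$.

The first result is included for comparison. To our recollection, exponentially long continuous gradient curves were announced by Bubeck, in unpublished work with Angel, Merchán and Nazarov, and we claim no novelty for their existence. The passage from a curve to a convex function follows an idea of [24].

**Proposition 3.** *Let $n=2p+1$, $\beta>0$ and $\sigma\in(0,1)$. There are $x^0\in\mathbb R^n$ and a convex function with Lipschitz gradient for which the projected gradient sequence on $C=B(x^0,2)$ has length at least $2^p-1$.*

*Proof.* Write $\operatorname{sinc}u=(\sin u)/u$, and note that $\operatorname{sinc}\ge-1/4$. Define
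$$\psi_0=1,\qquad\psi_j(\tau)=\psi_{j-1}(\tau)+\alpha_j^2\operatorname{sinc}(\omega_j\tau),\qquad\alpha_j^2=3\cdot4^{j-1},$$
so that $\psi_j(0)=4^j$. If $\psi_{j-1}>0$ on $[0,1]$, then $\psi_j>0$ there for all large $\omega_j$. Indeed, $\psi_{j-1}>\alpha_j^2/4$ near zero, and away from zero the new term tends uniformly to zero. Choose the $\omega_j$ in this way, with $\sum_j(2\alpha_j/\omega_j)^2\le1$. The curve
$$c(t)=\Big(t,\ \big(\tfrac{\alpha_j}{\omega_j}\cos\omega_jt,\ \tfrac{\alpha_j}{\omega_j}\sin\omega_jt\big)_{j=1}^p\Big),\qquad0\le t\le1,$$
has speed $2^p$, stays within $\sqrt2$ of $x^0=c(0)$, and satisfies $\langle c'(t),c(t+\tau)-c(t)\rangle=\tau\psi_p(\tau)$.

Take $M>0$ with $4^p/\psi_p(\tau)\le1+M\tau/2$ on $[0,1]$. Then
$$\tau\psi_p(\tau)\ge4^p(1-e^{-M\tau})/M\qquad(|\tau|\le1).\tag{10}$$
For $\tau\ge0$ this follows from $1-e^{-u}\le u/(1+u/2)$, and for $\tau<0$ from $\psi_p\le4^p$. Define the convex, $2^p$-Lipschitz function
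$$\varphi(x)=\max_{0\le t\le1}e^{-Mt}\big(4^p/M-\langle c'(t),x-c(t)\rangle\big).$$
By (10), the maximum at $x=c(t)$ is attained at the parameter $t$. Hence $-e^{-Mt}c'(t)\in\partial\varphi(c(t))$, and a reparametrization $x(\cdot)$ of $c$ solves $x'\in-\partial\varphi(x)$ on a bounded interval.

Let $\varphi_\mu$ be the Moreau envelope of $\varphi$ with parameter $\mu>0$. Its gradient is $1/\mu$-Lipschitz and satisfies $\nabla\varphi_\mu(x)\in\partial\varphi(x-\mu\nabla\varphi_\mu(x))$. Put $\eta=(1-\sigma)\mu$ and $f=(\eta/\beta)\varphi_\mu$. Without constraints, (8) accepts $\gamma_k=1$, so $x^{k+1}=x^k-\eta\nabla\varphi_\mu(x^k)$.

Let $X$ be the piecewise affine curve with $X(k\eta)=x^k$. Then $-X'$ is a subgradient of $\varphi$ at a point within $2^{p+1}\mu$ of $X$. Monotonicity of $\partial\varphi$ gives
$$\Big(\tfrac12\|X-x\|^2\Big)'\le4^{p+1}\mu\quad\text{almost everywhere}.$$
So $X\to x$ uniformly on the interval as $\mu\to0$. For small $\mu$ the constraint is inactive there, and the result follows from the lower semicontinuity of length. □

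By a *first-order method* we mean any procedure, possibly randomized, that evaluates $f$ and its derivative at adaptively chosen points and announces feasible iterates, each after finitely many evaluations. It need not be a descent method, and only the iterates count towards its length.

**Theorem 4.** *Let $n\ge2$, $C=B(0,2)$ and $x^0=0$. Suppose that, for every continuously differentiable convex $f:\mathbb R^n\to\mathbb R$ not minimized at $x^0$, a first-order method converges almost surely to a minimizer on $C$ with expected length at most $\Lambda$. Then for every $\Lambda'>\Lambda$ there is a chasing rule in $\mathbb R^{n-1}$ with constant $\Lambda'$. In particular, $\Lambda\ge\sqrt{n-1}$.*

*Proof.* We first construct a random convex function of one variable whose minimizer cannot be found exactly. Let $I_0=[0,1]$. Given $I_j$, let $I_{j+1}$ be the closed interval of length $4^{-j-1}$ whose midpoint is uniform in the middle half of $I_j$. Let $w^*$ be the common point of these intervals.

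At the endpoints of $I_j$, prescribe the value $h=100^{-j}$, and the slope $-8\cdot25^{-j}$ on the left and $8\cdot25^{-j}$ on the right. The two components of $I_j\setminus I_{j+1}$ have lengths between $4^{-j}/8$ and $5\cdot4^{-j}/8$. So the secant slope on each lies strictly between the prescribed slopes. Fill each component with a convex $C^1$ interpolant depending only on its endpoint data. Extend $h$ affinely outside $I_0$ and put $h(w^*)=0$. Then $h$ is convex, continuously differentiable, and positive except at $w^*$.

A procedure that evaluates $h$ and $h'$ almost surely never does so at $w^*$. Indeed, suppose that its $N$-th evaluation is the first one at $w^*$. Then all the earlier ones lie outside some $I_j$, so the $N$-th point is determined by $I_0,\dots,I_j$ and the random choices of the procedure. Given these data, the law of $w^*$ has no atoms. A union over $N$ and $j$ proves the assertion.

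Write $x=(u,w)\in\mathbb R^{n-1}\times\mathbb R$. Let $K_1\supseteq K_2\supseteq\cdots$ be the sets to be chased, fix $\varepsilon>0$, and put
$$\varepsilon_t=2^{-t}\varepsilon,\qquad g_t(u,w)=\operatorname{dist}(u,K_t)^2+h(w).$$
Then $g_t\le g_{t+1}\le2g_t+8$. Using only $K_1,\dots,K_t$, we construct a convex $C^1$ function $F_t$, which is a nonrandom $C^1$ function of $(u,h(w))$, and constants $e_t$ and $\delta_t>0$, such that
$$F_t\ge e_t+\delta_tg_t,\qquad F_t=e_t\ \text{ where } g_t=0.\tag{11}$$
Start with $F_1=g_1$, $e_1=0$, $\delta_1=1$ and $N_0=0$.

Given $F_t$, run the method on it. By (11), its set of minimizers is $K_t\times\{w^*\}\subseteq C$. By bounded convergence there is a least $N_t>N_{t-1}$ with
$$\mathbb E_t\operatorname{dist}(u^{N_t},K_t)\le\varepsilon_t.$$
Here $\mathbb E_t$ averages this run over $h$ and the random choices of the method. Our rule answers with the projection $a^t$ of $\mathbb E_tu^{N_t}$ onto $K_t$.

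Almost surely no evaluation has $w=w^*$. So there is $c_t>0$ such that, with probability at least $1-\varepsilon_t$, all evaluations preceding $x^{N_t}$ have $h(w)>c_t$. Choose $\delta=\delta_{t+1}>0$ so that
$$\delta_ts-\delta(2s+9)\ge\delta\qquad\text{for all } s\ge c_t.$$
To fix the choices, take for $c_t$ and $\delta$ the largest suitable numbers of the form $2^{-j}$, $j\ge0$.

Define $M_\delta(a,b)=\max\{a,b\}$ if $|a-b|\ge\delta$, and
$$M_\delta(a,b)=\frac{a+b}2+\frac{(a-b)^2+\delta^2}{4\delta}$$
otherwise. This function is convex, $C^1$, nondecreasing in each argument, and at least $\max\{a,b\}$. When $K_{t+1}$ arrives, set
$$e_{t+1}=e_t+\delta,\qquad F_{t+1}=M_\delta\big(F_t,\ e_{t+1}+\delta g_{t+1}\big).$$
Then (11) holds for $t+1$. By the choice of $\delta$, $F_{t+1}=F_t$ on the open set $\{h(w)>c_t\}$.

Use the same $h$ and the same random choices in all the runs. The runs on $F_t$ and $F_{t+1}$ agree up to $x^{N_t}$ with probability at least $1-\varepsilon_t$. Hence, for $t\le t'$, the iterate $x^{N_t}$ is the same in the runs on $F_t$ and $F_{t'}$, except with probability at most $2\varepsilon_t$. Since $C$ has diameter $4$ and $\operatorname{dist}(\cdot,K_t)$ is convex,
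$$\|a^t-\mathbb E_{t'}u^{N_t}\|\le9\varepsilon_t.$$
Consequently,
$$\operatorname{len}(0,a^1,\dots,a^{t'})\le\mathbb E_{t'}\operatorname{len}(x^0,x^1,\dots)+18\sum_{t\ge1}\varepsilon_t\le\Lambda+18\varepsilon.$$
This gives the chasing rule. The last assertion follows from Lemma 2(iii). □

Let $\chi_n$ be the infimum of the constants of chasing rules in $\mathbb R^n$, and let $\Lambda_n$ be the infimum of the numbers $\Lambda$ in Theorem 4. That theorem, and Theorem 2 with $r=2$, give
$$\chi_{n-1}\le\Lambda_n\le120\,\chi_n.$$
Thus the remaining gap of $\sqrt{\log n}$, which we do not close, is the gap between items (ii) and (iii) of Lemma 2. By Theorem 3, passing from one convex objective to any number of quasiconvex ones, while requiring descent and a Pareto optimal limit, increases the optimal worst-case length by at most an absolute factor and a shift of one in the dimension.
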